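\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\allowdisplaybreaks

\title{In-Context Learning for Attention Regression: from an Exponential Bound to the Exact Constant via Equal Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large language models adapt to a prompt without changing their weights. One way to compare this with training is to express both a change of the data and a change of the weights as a shift of a regression target. Gao, Song and Xie did so for two attention regression problems on $n$ tokens:
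\begin{itemize}
\item the normalized version $\| D(X)^{-1}\exp(A_1XA_2^\top)-B\|_F^2$,
\item the rescaled version $\|\exp(A_1XA_2^\top)-D(X)B\|_F^2$.
\end{itemize}
Under a norm bound $R$, they bound the shift by $M=\exp(O(R^2+\log n))$ times the length of the step. For a weight step in the normalized version, the known Lipschitz constant $1/2$ of softmax improves this to $R\sqrt n/2$.

We determine the best possible $M$, for both weight steps and data steps. In the normalized version we give an exact formula for every $n\ge3$ and $R>0$. For weight steps it has order $R\min\{\sqrt n,e^{R^2}/\sqrt n\}$. In the rescaled version we determine $M$ within a factor $1.006\sqrt{1+1/n}$ under the original small-step hypothesis, and within an absolute factor for every other bound on the step.

The main ingredient is the exact Lipschitz constant of softmax on a Euclidean ball. We obtain it by showing that the maximum is attained at a logit vector with $n-2$ equal coordinates.
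\end{abstract}

\tableofcontents

\section{Introduction}

Transformers \cite{vsp17} can learn a task from examples placed in the prompt \cite{bmr20,gtlv22}. For linear regression, von Oswald et al.\ \cite{onr22} related this in-context learning to gradient descent by rewriting a weight update as an update of the targets. With softmax attention the rewriting is nonlinear, and one must ask how far the target moves.

\paragraph{Softmax regression.}
Softmax regression was studied in \cite{dls23}, and its rescaled form in \cite{gsy23}. Li, Song, Xia, Yu and Zhou \cite{lsx24} bounded the target shift for a single softmax unit. Gao, Song and Xie \cite{gsx23} extended the bound to a whole attention matrix. We work in their setting.

\paragraph{The matrix formulation.}
Let $A_1,A_2\in\R^{n\times d}$, $B\in\R^{n\times n}$ and $D(X):=\diag(\exp(A_1XA_2^\top)\one)$. The two problems minimize, over $X\in\R^{d\times d}$, the two losses displayed in the abstract.

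\paragraph{The vector formulation.}
Following \cite{gsx23}, put $\A=A_1\otimes A_2$, $x=\vect(X)$ and $b=\vect(B)$. Split $\A$ into $n$ consecutive blocks $\A_{[j]}\in\R^{n\times d^2}$, and $b$ into blocks $b_{[j]}\in\R^n$. As in that paper, we also allow matrices $\A\in\R^{n^2\times d^2}$ that are not Kronecker products.

\begin{definition}[Residuals]\label{def:res}
For $z\in\R^n$, let $\alpha(z):=\langle\exp(z),\one\rangle$ and $f(z):=\exp(z)/\alpha(z)$. The normalized and rescaled residuals have blocks
\[
c(\A,x,b)_{[j]}:=f(\A_{[j]}x)-b_{[j]},\qquad
q(\A,x,b)_{[j]}:=\exp(\A_{[j]}x)-\alpha(\A_{[j]}x)\,b_{[j]} .
\]
The two losses are $\|c\|_2^2$ and $\|q\|_2^2$.
\end{definition}

\begin{definition}[Steps]\label{def:step}
Let $R>0$ and $\epsilon\in(0,\infty]$. A step $(\A_t,x_t)\to(\A_{t+1},x_{t+1})$ with target $b$ is admissible if
\begin{itemize}
\item $\|x_s\|_2\le R$ and $\max_j\|(\A_s)_{[j]}\|\le R$ for $s\in\{t,t+1\}$,
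\item $\max_j\|b_{[j]}\|_2\le1$,
\item $\|\A_{t+1}x_{t+1}-\A_tx_t\|_\infty\le\epsilon$.
\end{itemize}
A weight step has $\A_{t+1}=\A_t$ and length $\|x_{t+1}-x_t\|_2$. A data step has $x_{t+1}=x_t$ and length $\|\A_{t+1}-\A_t\|$.
\end{definition}

\begin{definition}[Optimal constants]\label{def:M}
In the normalized version, a target $\wt b$ is equivalent to a step if
\[
\|c(\A_t,x_t,\wt b)\|_2=\|c(\A_{t+1},x_{t+1},b)\|_2 .
\]
The canonical target is the one for which the two residual vectors coincide. Let $M_c^x$ be the least $M$ such that every admissible weight step has an equivalent target with
\[
\|\wt b-b\|_2\le M\cdot(\text{length of the step}).
\]
Define $M_c^A$ in the same way for data steps. Define $M_q^x$ and $M_q^A$ by replacing $c$ with $q$.
\end{definition}

In this language, Theorems 2.1 and 2.2 of \cite{gsx23} state that all four constants are at most $\exp(O(R^2+\log n))$ when $R\ge4$ and $\epsilon=0.01$. (For data steps we read those theorems with the hypotheses of the corresponding Lipschitz lemmas in \cite{gsx23}.) Their proofs use the canonical target. They give $M_c^x\le4n^2Re^{4R^2}$ and $M_q^x\le4n^{1.5}Re^{2R^2}$.

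\section{Our Results}

Throughout, $n\ge3$, $d\ge2$, $R>0$ and
\[
\rho:=R^2,\qquad \kappa:=\min\{1,e^{\rho}/n\},\qquad \phi(s):=(e^s-1)/s,\quad \phi(0):=1 .
\]
Constants in $\Theta(\cdot)$ are absolute. Every upper bound below holds for the canonical target. Every lower bound holds for all equivalent targets, unless stated otherwise, and uses only matrices of the form $\A=A_1\otimes A_2$. The table gives the orders for $\epsilon=0.01$.

\begin{center}
\begin{tabular}{llll}
\hline
 & \cite{gsx23} & From \cite{rsl20,nai25} & This paper\\
\hline
$M_c^x$ & $e^{O(R^2+\log n)}$ & $R\sqrt n/2$ & $\Theta(R\min\{\sqrt n,\ e^{R^2}/\sqrt n\})$\\
$M_c^A$ & $e^{O(R^2+\log n)}$ & $R/2$ & $\Theta(R\min\{1,\ e^{R^2}/n\})$\\
$M_q^x$ & $e^{O(R^2+\log n)}$ & & $\Theta(R\min\{\sqrt n,\ 1+e^{R^2}/\sqrt n\})$\\
$M_q^A$ & $e^{O(R^2+\log n)}$ & & $\Theta(R\min\{1,\ n^{-1/2}+e^{R^2}/n\})$\\
\hline
\end{tabular}
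\end{center}

\subsection{Normalized Version}

\begin{definition}\label{def:Lambda}
For $\theta\in[0,\pi/2]$, let
\[
u_\pm:=\exp\Big(\frac{\rho}{\sqrt2}\Big(\sqrt{\tfrac{n}{n-2}}\cos\theta\pm\sin\theta\Big)\Big),
\]
and let $S:=u_++u_-+n-2$ and $T:=2u_+u_-+(n-1)(u_++u_-)$. Define
\[
\lambda_\theta:=\frac{T+\sqrt{T^2-4n\,u_+u_-S}}{2S^2},\qquad \Lambda:=\max_{\theta\in[0,\pi/2]}\lambda_\theta .
\]
\end{definition}

\begin{theorem}[Exact constant for the normalized version]\label{thm:norm}
For every $\epsilon\in(0,\infty]$:
\begin{itemize}
\item {\bf Part 1.} $M_c^x=R\sqrt n\,\Lambda$.
\item {\bf Part 2.} $M_c^A=R\,\Lambda$.
\end{itemize}
Neither value decreases if $B$ must be row-stochastic. The first does not decrease if, in addition, the step must be a gradient descent step on the loss.
\end{theorem}

In particular, the small-step hypothesis can be dropped at no cost. The next proposition shows that Theorem~\ref{thm:norm} is always strictly stronger than the bound from the constant $1/2$. It also shows that $\Lambda$ rises in two stages, at $\rho=\log n$ and at $\rho=\sqrt2\log n$.

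\begin{proposition}[Size of $\Lambda$]\label{prop:Lambda}
We have $\kappa/4\le\Lambda\le2\kappa$ and $\Lambda<1/2$. Hence $M_c^x\le Re^{R^2/2}$ for all $n$. As $n\to\infty$, with $\rho$ allowed to depend on $n$:
\begin{itemize}
\item {\bf Part 1.} If $\rho\le\log n$, then $\Lambda=(1+o(1))\,\kappa/(1+\kappa)^2$.
\item {\bf Part 2.} If $\rho\ge\log n$ and $\rho-\sqrt2\log n\to-\infty$, then $\Lambda\to1/4$.
\item {\bf Part 3.} If $\rho-\sqrt2\log n\to+\infty$, then $\Lambda\to1/2$.
\end{itemize}
\end{proposition}

\subsection{Rescaled Version}

\begin{definition}\label{def:Gamma}
Let $u:=\exp(\rho\sqrt{n/(n-1)})$. Define
\[
\Gamma:=\max_{\theta\in[0,\pi/2]}\frac{\sqrt{u^2(1+\cos\theta)^2+(\sqrt{n-1}+\sin\theta)^2}}{u+n-1},
\qquad
\ell:=\max\Big\{0,\ \rho+\frac{\rho}{\sqrt n}-\log n\Big\}.
\]
\end{definition}

\begin{theorem}[Optimal constant for the rescaled version]\label{thm:resc}
Let $\overline M$ denote either $M_q^x/(R\sqrt n)$ or $M_q^A/R$.
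\begin{itemize}
\item {\bf Part 1.} For every $\epsilon\in(0,\infty)$,
\[
\sqrt{\tfrac{n}{n+1}}\;\Gamma\le\overline M\le\phi(\epsilon)\,\Gamma .
\]
If only canonical targets are allowed, the lower bound improves to $\Gamma$.
\item {\bf Part 2.} For every $\epsilon\in(0,\infty]$,
\[
\tfrac1{32}\,\phi(\min\{\epsilon,\ell\})\,\Gamma\le\overline M\le9\,\phi(\min\{\epsilon,\ell\})\,\Gamma .
\]
\end{itemize}
\end{theorem}

\begin{proposition}[Size of $\Gamma$]\label{prop:Gamma}
We have $\max\{\kappa,n^{-1/2}\}\le\Gamma\le\min\{2,\ 4\kappa+n^{-1/2}\}$.
\end{proposition}

Since $\phi(0.01)<1.006$, the hypotheses of \cite{gsx23} give $M_q^x\le2.02R\sqrt n$. In this version the small-step hypothesis matters. Without it, Part 2 shows that for fixed $n$ the constant grows exponentially in $R^2$.

\subsection{Other Assumptions on the Data}

The factor $\sqrt n$ disappears for self-attention. A bound on $M_c^x$ independent of $n$ also holds when only the rows of $\A$ are bounded. For $\A=A_1\otimes A_2$, this weaker assumption restricts only the norms of individual tokens.

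\begin{theorem}\label{thm:other}
Consider weight steps, with $\epsilon\in(0,\infty)$.
\begin{itemize}
\item {\bf Part 1.} If admissible steps must also have $\A=A\otimes A$, then
\[
M_c^x=\Theta(R(\kappa+n^{-1/2})),\qquad M_c^x<R/\sqrt2,\qquad R\le M_q^x\le2\phi(\epsilon)R .
\]
\item {\bf Part 2.} Let $R\ge1$. If the condition $\max_j\|\A_{[j]}\|\le R$ is relaxed to the condition that each row of $\A$ has Euclidean norm at most $R$, then
\[
M_c^x=\Theta(R\min\{\sqrt n,e^{R^2}\}),\qquad R\sqrt n\le M_q^x\le2\phi(\epsilon)R\sqrt n .
\]
\end{itemize}
\end{theorem}

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:grad} reduces the problem to one block and computes derivatives. Section~\ref{sec:bounds} bounds $\alpha$ and $f$. Section~\ref{sec:lip}, the core of the paper, solves two extremal problems on the ball. Sections~\ref{sec:resc}, \ref{sec:norm} and \ref{sec:other} prove Theorems~\ref{thm:resc}, \ref{thm:norm} and \ref{thm:other}.

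\section{Related Work}\label{sec:related}

\paragraph{In-Context Learning.}
Linear attention and its relation to gradient descent are analyzed in \cite{onr22,zfb23}. For logistic regression, \cite{zc26} shows that softmax transformers can carry out normalized gradient descent in context. The closest papers to ours are \cite{lsx24,gsx23}, from which we take the question and the notion of an equivalent target. As in those papers, the equivalence compares losses at the current point. We know of no earlier lower bound on the constants in Definition~\ref{def:M}.

\paragraph{Transformer Theory.}
Gao and Pavel \cite{gp17} showed that softmax is $1$-Lipschitz. The constant $1/2$ appears in \cite{rsl20}, and Nair \cite{nai25} proved that it is optimal on $\R^n$ in every $\ell_p$ norm. Yudin et al.\ \cite{ykgr25} bound the singular values of the Jacobian at a given probability vector, and Emadi \cite{ema26} computes its $\ell_\infty\to\ell_1$ norm. We use the bound of \cite{ykgr25} in Proposition~\ref{prop:Lambda}. For the exact value of $\Lambda$ we maximize the top eigenvalue itself.

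The papers \cite{kpm21,cap24} study a different map, from the tokens to the output of a self-attention layer. Measuring logits in $\ell_\infty$ to avoid a dependence on length, as we do in Section~\ref{sec:other}, is an idea used in \cite{egkz22}.

\paragraph{Symmetric Extremal Problems.}
Reducing a symmetric problem to vectors with many equal coordinates is a classical strategy; see the equal variable method of C\^{\i}rtoaje \cite{cir07}. That method treats sums of one-variable functions. Lemma~\ref{lem:equal} is in the same spirit, but applies to implicitly defined objectives such as an eigenvalue. We also use the secular equation of a rank-one update \cite{gol73} and the usual multiplier argument for a quadratic on a ball \cite{ms83}.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the spectral norm, $\circ$ for the entrywise product, and $e_i$ for standard basis vectors. The function $\exp$ acts entrywise, and $\vect$ stacks rows. If $a_j^\top$ is the $j$-th row of $A_1$ and $\A=A_1\otimes A_2$, then
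\begin{equation}\label{eq:kron}
\A_{[j]}\vect(X)=A_2X^\top a_j,\qquad \|\A_{[j]}\|=\|a_j\|_2\|A_2\| .
\end{equation}
Let $\Ball:=\{z\in\R^n:\|z\|_2\le\rho\}$. With $p=f(z)$, the Jacobian of $f$ is $J(z):=\diag(p)-pp^\top$. The number $v^\top J(z)v$ is the variance of $v$ under $p$. Hence $J(z)\succeq0$ and $J(z)\one=0$. We put $\lambda(z):=\|J(z)\|$.

\subsection{Facts}

\begin{fact}[\cite{gol73,ykgr25}]\label{fac:J}
Let $p=f(z)$ satisfy $p_1\ge\dots\ge p_n$.
\begin{itemize}
\item {\bf Part 1.} $\det(J(z)-sI)=-s\sum_ip_i\prod_{k\ne i}(p_k-s)$.
\item {\bf Part 2.} If $p_1=p_2$, then $\lambda(z)=p_2$. Otherwise $\lambda(z)$ is a simple eigenvalue in $(p_2,p_1)$.
\item {\bf Part 3.} $p_1(1-p_1)\le\lambda(z)\le p_1(1-p_1+p_2)$. In particular, $\lambda(z)\le p_1$ and $\lambda(z)<1/2$.
\end{itemize}
\end{fact}

\begin{proof}
Part 1 follows from the matrix determinant lemma and the identity
\[
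1-\sum_i\frac{p_i^2}{p_i-s}=-s\sum_i\frac{p_i}{p_i-s}.
\]
If $p_1=p_2$, then $e_1-e_2$ is an eigenvector with eigenvalue $p_1$. It is a top eigenvector because $J(z)\preceq\diag(p)$. If $p_1>p_2$, the sum on the right increases from $-\infty$ to $\infty$ on $(p_2,p_1)$ with positive derivative, and the determinant has no zero in $[p_1,\infty)$. This proves Part 2.

The lower bound in Part 3 is the entry $J(z)_{1,1}$. The upper bound is an equality if $p_1=p_2$. Otherwise, with $\lambda=\lambda(z)$, it follows by rearranging
\[
\frac{p_1}{p_1-\lambda}=\sum_{i\ge2}\frac{p_i}{\lambda-p_i}\le\frac{1-p_1}{\lambda-p_2}.
\]
Finally, $n\ge3$ gives $p_2<1-p_1$, so $\lambda(z)<2p_1(1-p_1)\le1/2$.
\end{proof}

\begin{fact}\label{fac:phi}
The function $\phi(s)=\int_0^1e^{s\tau}\,\mathrm{d}\tau$ is increasing. For $s\ge0$, we have $\phi(s+1)\le e\,\phi(s)$ and $e^s/(1+s)\le\phi(s)$. Also, $|e^\tau-1|\le\phi(s)|\tau|$ whenever $|\tau|\le s$.
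\end{fact}

\section{Gradient}\label{sec:grad}

Section~\ref{sec:defs} defines the one-block quantities. Section~\ref{sec:equiv} relates them to steps, and Section~\ref{sec:deriv} differentiates them.

\subsection{Preliminary}\label{sec:defs}

\begin{definition}
For $z,\beta\in\R^n$, let
\[
q_\beta(z):=\exp(z)-\alpha(z)\beta,\qquad K_\beta(z):=(I-\beta\one^\top)\diag(f(z)),
\]
and let
\[
\gamma(z):=\max_{\|w\|_2\le1}\|f(z)\circ(\one+w)\|_2 .
\]
\end{definition}

The Jacobian of $q_\beta$ is $\alpha(z)K_\beta(z)$. Both $\lambda$ and $\gamma$ are continuous. Both are unchanged by permuting the coordinates of $z$ or adding a multiple of $\one$ to $z$.

\begin{lemma}\label{lem:K}
If $\|\beta\|_2\le1$, then $\|K_\beta(z)\|\le\gamma(z)$.
\end{lemma}

\begin{proof}
For a unit vector $y$, we have $K_\beta(z)^\top y=f(z)\circ(y-\langle\beta,y\rangle\one)$. The norm of this vector is convex in the scalar $\langle\beta,y\rangle\in[-1,1]$. At both endpoints it is at most $\gamma(z)$.
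\end{proof}

\subsection{Basic Equivalence}\label{sec:equiv}

For a step, write $z^{(j)}:=(\A_t)_{[j]}x_t$ and $h^{(j)}:=(\A_{t+1})_{[j]}x_{t+1}-z^{(j)}$. We say that the step has \emph{type} $(z,h,\beta)$ if $z^{(j)}=z$, $h^{(j)}=h$ and $b_{[j]}=\beta$ for all $j$.

\begin{lemma}\label{lem:reduce}
The following statements hold.
\begin{itemize}
\item {\bf Part 1.} For an admissible step of length $L$, the points $z^{(j)}$ and $z^{(j)}+h^{(j)}$ lie in $\Ball$. Moreover, $(\sum_j\|h^{(j)}\|_2^2)^{1/2}$ is at most $R\sqrt nL$ for a weight step, and at most $RL$ for a data step.
\item {\bf Part 2.} Let $z,z+h\in\Ball$, $\|h\|_\infty\le\epsilon$ and $\|\beta\|_2\le1$. There are an admissible weight step of length $\|h\|_2/R$ and an admissible data step of length $\sqrt n\|h\|_2/R$, both of type $(z,h,\beta)$ and both using Kronecker products.
\item {\bf Part 3.} For a step of type $(z,h,\beta)$, every equivalent target satisfies
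\begin{align*}
\|\wt b-b\|_2&\ge\sqrt n\,\big|\,\|f(z+h)-\beta\|_2-\|f(z)-\beta\|_2\,\big| &&\text{(normalized)},\\
\|\wt b-b\|_2&\ge\sqrt n\,\big|\,\|q_\beta(z+h)\|_2-\|q_\beta(z)\|_2\,\big|\,/\,\alpha(z) &&\text{(rescaled)}.
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} Each logit block has norm at most $R\cdot R=\rho$. For a weight step, $\|h^{(j)}\|_2\le RL$ for each $j$. For a data step, the $h^{(j)}$ are the blocks of $(\A_{t+1}-\A_t)x_t$.

{\bf Proof of Part 2.} Take $A_1=\one e_1^\top$ in both cases.

For the weight step, let the first two columns of $U\in\R^{n\times d}$ be an orthonormal basis of a plane containing $z$ and $h$, and let the other columns be zero. Take
\begin{equation}\label{eq:realize}
A_2=RU,\qquad X_t=e_1z^\top U/R,\qquad X_{t+1}=e_1(z+h)^\top U/R .
\end{equation}
For the data step, take $X=Re_1e_1^\top$ and move $A_2$ from $ze_1^\top/R$ to $(z+h)e_1^\top/R$. In both cases, Eq.~\eqref{eq:kron} gives the type and the norm bounds. The lengths are $\|U^\top h\|_2/R=\|h\|_2/R$ and $\|A_1\|\,\|h\|_2/R=\sqrt n\|h\|_2/R$.

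{\bf Proof of Part 3.} At $(\A_t,x_t)$, replacing $b$ with $\wt b$ changes $c$ by $b-\wt b$ and changes $q$ by $\alpha(z)(b-\wt b)$. Now apply the triangle inequality.
\end{proof}

The Lipschitz lemmas of \cite{gsx23} also measure data steps by $\max_j\|(\A_{t+1}-\A_t)_{[j]}\|$. With that length, Parts 1 and 2 hold for data steps exactly as for weight steps. So do Theorems~\ref{thm:norm} and~\ref{thm:resc}.

\subsection{Basic Derivatives}\label{sec:deriv}

\begin{lemma}\label{lem:deriv}
Let $p=f(z)$.
\begin{itemize}
\item {\bf Part 1.} Suppose that $z_1>z_i$ for all $i\ge2$. Then $\lambda$ is smooth near $z$. If $v$ is a unit top eigenvector of $J(z)$ and $m:=\langle p,v\rangle$, then $m^2$ is positive and smooth near $z$, and
\[
\partial_i\lambda=\frac{\lambda^2m^2\,p_i}{(\lambda-p_i)^2}-\lambda p_i .
\]
\item {\bf Part 2.} There is a smooth function $\nu=\nu(z)>\max_ip_i^2$ such that $w_i:=p_i^2/(\nu-p_i^2)$ defines a unit vector attaining $\gamma(z)$. The function $\gamma^2$ is smooth, and
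\[
\partial_i(\gamma^2)=\frac{2\nu^2p_i^2}{(\nu-p_i^2)^2}-2\gamma^2p_i .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Both parts use $\partial_ip_k=p_k(\delta_{ik}-p_i)$.

{\bf Proof of Part 1.} By Fact~\ref{fac:J}, $\lambda$ is simple and differs from every $p_i$. So $\lambda$ and a local choice of $v$ are smooth. The eigenvalue equation reads $(p_i-\lambda)v_i=p_im$. It forces $m\ne0$ and $v_i-m=\lambda m/(p_i-\lambda)$. The derivative of a simple eigenvalue is that of its quadratic form with $v$ held fixed. Therefore
\[
\partial_i\lambda=p_i\Big(v_i^2-\sum_kp_kv_k^2\Big)-2mp_i(v_i-m)=p_i\big((v_i-m)^2-\lambda\big),
\]
where the second step uses $\lambda=\sum_kp_kv_k^2-m^2$. Substituting $v_i-m$ gives the formula.

{\bf Proof of Part 2.} On $(\max_ip_i^2,\infty)$, the function $\nu\mapsto\sum_ip_i^4/(\nu-p_i^2)^2$ decreases from $\infty$ to $0$ with negative derivative. It equals $1$ at a unique $\nu$, which is smooth in $z$ by the implicit function theorem.

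Let $\Phi(y):=\sum_ip_i^2(1+y_i)^2$. The function $\Phi(y)-\nu\|y\|_2^2$ is concave. Its gradient vanishes at $w$, because
\begin{equation}\label{eq:w}
p_i^2(1+w_i)=\nu w_i .
\end{equation}
Hence $\Phi(y)\le\Phi(w)-\nu+\nu\|y\|_2^2\le\Phi(w)$ whenever $\|y\|_2\le1$, and so $\gamma^2=\Phi(w)$.

As $z$ varies, $w$ stays on the unit sphere, and $\nabla\Phi(w)=2\nu w$ is normal to that sphere. So we may differentiate with $w$ held fixed. This gives $\partial_i(\gamma^2)=2p_i^2(1+w_i)^2-2\gamma^2p_i$. Finally, $1+w_i=\nu/(\nu-p_i^2)$.
\end{proof}

\section{Bounds for Basic Functions}\label{sec:bounds}

\subsection{Bounds on $\alpha$}

\begin{lemma}\label{lem:alpha}
Let $z,z'\in\Ball$. If $n\ge e^\rho$, then $\ell\le1$ and $\alpha(z')/\alpha(z)\le9$. If $n<e^\rho$, then $\alpha(z')/\alpha(z)\le3e^\ell$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\alpha(z)\ge ne^{-\rho/\sqrt n}$. We also have
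\[
\alpha(z')\le n+\sqrt n\rho+\sum_{k\ge2}\frac{\rho^k}{k!}\le3\max\{n,e^\rho\},
\]
where the first step uses $\|z'\|_1\le\sqrt n\rho$ and $\|z'\|_k\le\rho$ for $k\ge2$, and the second uses $\rho\le e^{\rho/2}$. If $n<e^\rho$, the ratio of these bounds is $3e^\ell$. If $n\ge e^\rho$, then $\rho/\sqrt n\le1$, so $\ell\le1$ and the ratio is at most $3e<9$.
\end{proof}

\subsection{Bounds on the two largest entries of $f$}

\begin{lemma}\label{lem:pi}
For $k\in\{1,2\}$ and $z\in\Ball$, the $k$-th largest entry of $f(z)$ is at most
\[
\pi_k:=\Big(k+(n-k)\exp\Big(-\rho\sqrt{\tfrac{n}{k(n-k)}}\Big)\Big)^{-1}.
\]
Moreover, $\kappa/2\le\pi_1\le2\kappa$.
\end{lemma}

\begin{proof}
Order $z$ decreasingly. Let $g$ be the mean of the first $k$ coordinates minus the mean of the others. Cauchy--Schwarz gives $g\le\rho\sqrt{1/k+1/(n-k)}$. By Jensen's inequality,
\[
1/f(z)_k=\sum_ie^{z_i-z_k}\ge k+(n-k)e^{-g},
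\]
which proves the first claim.

Next, $\pi_1=u/(u+n-1)\ge e^\rho/(e^\rho+n)\ge\kappa/2$. The upper bound is trivial if $\rho\ge\log n$. Otherwise $u\le e^\rho\exp(\frac{\log n}{2(n-1)})\le2e^\rho$, and so $\pi_1\le u/n\le2\kappa$.
\end{proof}

\section{Lipschitz of Basic Functions}\label{sec:lip}

Section~\ref{sec:equal} proves a structural lemma about maximizers on $\Ball$. Sections~\ref{sec:lipf} and \ref{sec:lipq} apply it to $\lambda$ and $\gamma$. Section~\ref{sec:size} estimates the resulting constants.

\subsection{Equal coordinates at a maximizer}\label{sec:equal}

\begin{lemma}\label{lem:equal}
Suppose that:
\begin{itemize}
\item $F:\R^n\to\R$ is unchanged by adding multiples of $\one$ to its argument.
\item $z$ maximizes $F$ on $\Ball$, and $F$ is $C^2$ near $z$.
\item $\mathcal I\subseteq\{1,\dots,n\}$ has at least two elements.
\item For $i\in\mathcal I$ and $y$ near $z$, we have $\partial_iF(y)=H(y,e^{y_i})$. Here $H$ does not depend on $i$ and is $C^1$ near each point $(z,e^{z_i})$, $i\in\mathcal I$.
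\item $H_0:=H(z,\cdot)$ is differentiable and strictly convex on an interval $[0,\xi_0)$ containing every $e^{z_i}$, $i\in\mathcal I$, and $H_0(0)=0$.
\end{itemize}
Then $\|z\|_2=\rho$ and $\langle z,\one\rangle=0$. Moreover, after one largest value is removed from $(z_i)_{i\in\mathcal I}$, the remaining values are equal.
\end{lemma}

\begin{proof}
The first-order condition gives $\nabla F(z)=\mu z$ with $\mu\ge0$, and we take $\mu=0$ if $\|z\|_2<\rho$. So every $z_i$ with $i\in\mathcal I$ is a zero of
\[
\psi(\tau):=H_0(e^\tau)-\mu\tau,\qquad e^\tau<\xi_0 .
\]

{\bf Step 1: there are at most two zeros.}
The function $e^{-\tau}\psi'(\tau)=H_0'(e^\tau)-\mu e^{-\tau}$ is strictly increasing. By Rolle's theorem, $\psi$ has at most two zeros. If it has two, then $\psi'>0$ at the larger one.

{\bf Step 2: a repeated value $\tau$ satisfies $\psi'(\tau)\le0$.}
Let $z_i=z_k=\tau$ for distinct $i,k\in\mathcal I$, and put $g:=e_i-e_k$. Since $g\perp z$, the curve
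\[
y(s):=\sqrt{1-2s^2/\rho^2}\;z+sg
\]
lies in $\Ball$ for small $|s|$. It has $y'(0)=g$ and $y''(0)=-2z/\rho^2$. We compute
\[
g^\top\nabla^2F(z)g=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\big(H(z+sg,e^{\tau+s})-H(z+sg,e^{\tau-s})\big)=2e^\tau H_0'(e^\tau),
\]
where the second step holds because the derivatives in the first argument cancel. Also $\langle\nabla F(z),y''(0)\rangle=-2\mu\|z\|_2^2/\rho^2=-2\mu$. Maximality now gives
\[
0\ge\frac{\mathrm d^2}{\mathrm ds^2}\Big|_{s=0}F(y(s))=2e^\tau H_0'(e^\tau)-2\mu=2\psi'(\tau).
\]

By Steps 1 and 2, the coordinates in $\mathcal I$ take at most two values. If they take two, the larger occurs only once.

{\bf Step 3: $\mu>0$.}
Since $H_0$ is strictly convex and vanishes at $0$, it has at most one positive zero, and $H_0'>0$ there. If $\mu=0$, all coordinates in $\mathcal I$ would therefore share one value $\tau$ with $\psi'(\tau)>0$. This contradicts Step 2. Hence $\mu>0$ and $\|z\|_2=\rho$. Finally, the invariance of $F$ gives $\mu\langle z,\one\rangle=\langle\nabla F(z),\one\rangle=0$.
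\end{proof}

\subsection{Lipschitz for the function $f$}\label{sec:lipf}

\begin{lemma}[Exact Lipschitz constant of softmax on a ball]\label{lem:Lambda}
We have $\max_{z\in\Ball}\lambda(z)=\Lambda$. Consequently $\|f(z')-f(z)\|_2\le\Lambda\|z'-z\|_2$ for all $z,z'\in\Ball$.
\end{lemma}

\begin{proof}
{\bf A one-parameter family.} For $\theta\in[0,\pi/2]$, let
\[
z^\theta:=\rho\cos\theta\cdot\frac{(n-2,\,n-2,\,-2,\dots,-2)}{\sqrt{2n(n-2)}}+\rho\sin\theta\cdot\frac{e_1-e_2}{\sqrt2}.
\]
The two fractions are an orthonormal basis of the plane $\{z:\langle z,\one\rangle=0,\ z_3=\dots=z_n\}$. So every decreasingly ordered vector of norm $\rho$ in this plane is some $z^\theta$ with $\theta\in[0,\pi/2]$.

We have $p=f(z^\theta)=(u_+,u_-,1,\dots,1)/S$. Part 1 of Fact~\ref{fac:J} gives
\[
\det(J(z^\theta)-sI)=-s(p_3-s)^{n-3}Q(s),
\]
where
\begin{align*}
Q(s)&=p_1(p_2-s)(p_3-s)+p_2(p_1-s)(p_3-s)+(n-2)p_3(p_1-s)(p_2-s)\\
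&=s^2-\frac{T}{S^2}\,s+\frac{n\,u_+u_-}{S^3}.
\end{align*}
The roots of $Q$ are eigenvalues of a symmetric matrix, so they are real. The larger root is $\lambda_\theta$. Thus $\lambda_\theta\le\lambda(z^\theta)$, which proves $\Lambda\le\max_\Ball\lambda$.

If $z^\theta$ is decreasingly ordered, then $Q(p_2)=p_2(p_1-p_2)(p_3-p_2)\le0$. In that case $\lambda_\theta\ge p_2\ge p_3$, and so $\lambda_\theta=\lambda(z^\theta)$. In particular, Part 2 of Fact~\ref{fac:J} gives $\lambda_0=f(z^0)_2=\pi_2$.

{\bf The upper bound.} Let $z$ maximize $\lambda$ on $\Ball$, with $z_1\ge\dots\ge z_n$. If $z_1=z_2$, then
\[
\lambda(z)=f(z)_2\le\pi_2=\lambda_0\le\Lambda,
\]
where the first step uses Fact~\ref{fac:J} and the second uses Lemma~\ref{lem:pi}.

Suppose that $z_1>z_2$. By Part 1 of Lemma~\ref{lem:deriv}, near $z$ we have $\partial_i\lambda(y)=H(y,e^{y_i})$, where
\[
H(y,\xi):=\frac{\lambda(y)^2m(y)^2P}{(\lambda(y)-P)^2}-\lambda(y)P,\qquad P:=\frac{\xi}{\alpha(y)} .
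\]
The function $P/(\lambda-P)^2=\sum_{k\ge1}kP^k/\lambda^{k+1}$ is strictly convex on $[0,\lambda)$, and $m(z)^2>0$. So $H(z,\cdot)$ is strictly convex on $[0,\alpha(z)\lambda(z))$ and vanishes at $0$. This interval contains $e^{z_2},\dots,e^{z_n}$, because $f(z)_2<\lambda(z)$.

Lemma~\ref{lem:equal} therefore applies with $F=\lambda$ and $\mathcal I=\{2,\dots,n\}$. It gives $z_3=\dots=z_n$, $\langle z,\one\rangle=0$ and $\|z\|_2=\rho$. Hence $z=z^\theta$ for some $\theta$, and $\lambda(z)=\lambda_\theta\le\Lambda$.

The Lipschitz bound follows by integrating $J$ along a segment in $\Ball$.
\end{proof}

\subsection{Lipschitz for the function $q$}\label{sec:lipq}

\begin{lemma}\label{lem:Gamma}
We have $\max_{z\in\Ball}\gamma(z)=\Gamma$. The maximum is attained at
\[
z^\star:=\rho\,(n-1,-1,\dots,-1)/\sqrt{n(n-1)} .
\]
\end{lemma}

\begin{proof}
Let $z$ be a decreasingly ordered maximizer. By Part 2 of Lemma~\ref{lem:deriv}, $\partial_i(\gamma^2)(y)=H(y,e^{y_i})$, where
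\[
H(y,\xi):=\frac{2\nu(y)^2P^2}{(\nu(y)-P^2)^2}-2\gamma(y)^2P,\qquad P:=\frac{\xi}{\alpha(y)} .
\]
The first term equals $2\sum_{k\ge1}kP^{2k}/\nu^{k-1}$. It is strictly convex on $[0,\sqrt\nu)$, and this interval contains every entry of $f(z)$. Lemma~\ref{lem:equal}, with $F=\gamma^2$ and $\mathcal I=\{1,\dots,n\}$, gives $z=z^\star$.

Now $f(z^\star)=(u,1,\dots,1)/(u+n-1)$. By Lemma~\ref{lem:deriv}, $\gamma(z^\star)$ is attained at a positive unit vector with $w_2=\dots=w_n$. Writing $w_1=\cos\theta$ and $w_2=\sin\theta/\sqrt{n-1}$ gives the formula for $\Gamma$.
\end{proof}

\subsection{Size of the constants}\label{sec:size}

\begin{proof}[Proof of Proposition~\ref{prop:Lambda}]
Lemma~\ref{lem:Lambda}, Fact~\ref{fac:J} and Lemma~\ref{lem:pi} give $\Lambda<1/2$ and $\Lambda\le\pi_1\le2\kappa$. Multiplying these bounds gives $\Lambda^2\le e^\rho/n$, that is, $R\sqrt n\Lambda\le Re^{R^2/2}$. For $\tau_0:=\min\{\rho,\log(n-1)\}$,
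\begin{equation}\label{eq:spike}
\Lambda\ge J(\tau_0e_1)_{1,1}=\frac{(n-1)e^{\tau_0}}{(e^{\tau_0}+n-1)^2}\ge\frac{e^{\tau_0}}{4(n-1)}\ge\frac\kappa4 .
\end{equation}
Part 3 of Fact~\ref{fac:J} also gives
\begin{equation}\label{eq:stair}
\Lambda\le\max_{0\le s\le\pi_1}s(1-s)+\pi_1\pi_2 .
\end{equation}
Under the assumptions of Parts 1 and 2, we have $\pi_2\to0$.

{\bf Proof of Part 1.} Here $\pi_1=(1+o(1))\kappa/(1+\kappa)$ and $\kappa/(1+\kappa)\le1/2$. So the right side of Eq.~\eqref{eq:stair} is $(1+o(1))\kappa/(1+\kappa)^2$. The lower bound $J(\rho e_1)_{1,1}$ has the same asymptotic value.

{\bf Proof of Part 2.} Here $\kappa=1$, so Eqs.~\eqref{eq:spike} and \eqref{eq:stair} give $1/4\le\Lambda\le1/4+\pi_2$.

{\bf Proof of Part 3.} Here $1/2>\Lambda\ge\lambda_0=\pi_2\to1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Gamma}]
Let $p=f(z^\star)$, so that $p_1=\pi_1$ and $p_2=\dots=p_n\le1/n$. Taking $w=e_1$ in the definition of $\gamma$ gives $\Gamma\ge2\pi_1\ge\kappa$. Taking $w=0$ gives $\Gamma\ge\|p\|_2\ge n^{-1/2}$. By the triangle inequality, $\Gamma\le\|p\|_2+p_1$. This is at most $2$, and at most $2\pi_1+n^{-1/2}\le4\kappa+n^{-1/2}$.
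\end{proof}

\section{In-Context Learning for Rescaled Version}\label{sec:resc}

We first bound the shift of one block from above and below, and then sum over blocks. If a logit block moves from $z$ to $z+h$ and has target $\beta$, its canonical target is $\beta-\delta_q$, where
\begin{equation}\label{eq:dq}
\delta_q:=\frac{q_\beta(z+h)-q_\beta(z)}{\alpha(z)}=K_\beta(z)\,(\exp(h)-\one).
\end{equation}

\subsection{Upper bound}

\begin{lemma}\label{lem:qup}
Let $z,z+h\in\Ball$ and $\|\beta\|_2\le1$. Then:
\begin{itemize}
\item {\bf Part 1.} $\|\delta_q\|_2\le\phi(\|h\|_\infty)\,\Gamma\,\|h\|_2$.
\item {\bf Part 2.} $\|\delta_q\|_2\le9\,\phi(\ell)\,\Gamma\,\|h\|_2$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} Combine Eq.~\eqref{eq:dq}, Lemmas~\ref{lem:K} and \ref{lem:Gamma}, and Fact~\ref{fac:phi}.

{\bf Proof of Part 2.} If $n\ge e^\rho$, then
\[
\|\delta_q\|_2=\Big\|\int_0^1\frac{\alpha(z+sh)}{\alpha(z)}K_\beta(z+sh)\,h\,\mathrm ds\Big\|_2\le9\Gamma\|h\|_2,
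\]
where the second step uses Lemmas~\ref{lem:alpha}, \ref{lem:K} and \ref{lem:Gamma}.

Let $n<e^\rho$, so that $\Gamma\ge\kappa=1$. If $\|h\|_2\le\ell+1$, the claim follows from Part 1 and $\phi(\ell+1)\le e\,\phi(\ell)$. Otherwise
\[
\|\delta_q\|_2\le2\Big(1+\frac{\alpha(z+h)}{\alpha(z)}\Big)\le8e^\ell\le8\phi(\ell)\|h\|_2,
\]
where the first step uses $\|q_\beta(y)\|_2\le2\alpha(y)$, the second uses Lemma~\ref{lem:alpha}, and the third uses Fact~\ref{fac:phi}.
\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:qlow}
Let $N$ be the supremum of
\[
\frac{\big|\,\|q_\beta(z+h)\|_2-\|q_\beta(z)\|_2\,\big|}{\alpha(z)\,\|h\|_2}
\]
over $z,z+h\in\Ball$ with $0<\|h\|_\infty\le\epsilon$, and over $\|\beta\|_2\le1$. Then:
\begin{itemize}
\item {\bf Part 1.} $N\ge\sqrt{n/(n+1)}\,\Gamma$. The supremum of $\|\delta_q\|_2/\|h\|_2$ over the same set is at least $\Gamma$.
\item {\bf Part 2.} $N\ge\phi(\min\{\epsilon,\ell\})\,\Gamma/32$.
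\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} Let $p=f(z^\star)$, and let $w$ be the unit vector from Lemma~\ref{lem:deriv}. Choose $\beta:=-w$ and the unit vector $v:=p\circ(\one+w)/\Gamma$.

By Eq.~\eqref{eq:w}, the vector $K_\beta(z^\star)v=p\circ v+\langle p,v\rangle w$ is a multiple of $w$. Its inner product with $w$ is $\langle p\circ(\one+w),v\rangle=\Gamma$. Therefore
\[
K_\beta(z^\star)v=\Gamma w,\qquad q_\beta(z^\star)=\alpha(z^\star)(p+w)\ne0 .
\]
Let $p_\perp$ be the component of $p$ orthogonal to $w$. The ratio $w_i/p_i=p_i/(\nu-p_i^2)$ increases with $p_i$. So the vector $p-(p_1/w_1)w$ has first entry $0$ and all other entries in $[0,p_2]$. This gives $\|p_\perp\|_2^2\le(n-1)p_2^2\le1/n$.

Since $\langle p,w\rangle\ge0$, the derivative of $\|q_\beta\|_2$ at $z^\star$ in direction $v$, divided by $\alpha(z^\star)$, is
\[
\Gamma\,\frac{\langle p+w,w\rangle}{\|p+w\|_2}
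=\Gamma\,\frac{1+\langle p,w\rangle}{\sqrt{(1+\langle p,w\rangle)^2+\|p_\perp\|_2^2}}
\ge\frac{\Gamma}{\sqrt{1+1/n}} .
\]
Take $z=(1-\sigma)z^\star$ and $h=sv$. Let $s\downarrow0$ first and $\sigma\downarrow0$ afterwards. Both claims follow from the continuity of the derivatives.

{\bf Proof of Part 2.} Let $s:=\min\{\epsilon,\ell\}$. If $s\le3$, then $\phi(s)<7$ and Part 1 suffices. Let $s>3$, so that $s\le\rho+\rho/\sqrt n-\log n$. Choose $\beta:=0$ and
\[
\omega:=\max\{0,\ s-\rho+\log n-1\},\qquad h:=(s,\omega,\dots,\omega),\qquad z:=\rho e_1-h .
\]
We check that this choice is allowed. If $\omega=0$, then $\|z\|_2=|\rho-s|\le\rho$. If $\omega>0$, then
\[
\sqrt n\,\omega\le\rho-\sqrt n\le\rho-\log n<s ,
\]
and $z=(\log n-1)e_1-\omega\one$ has norm at most $\log n+\rho-\sqrt n\le\rho$. In both cases $z,z+h\in\Ball$, $\|h\|_\infty=s\le\epsilon$ and $\|h\|_2\le2s$.

Next, $\alpha(z)\le e^{\rho-s}+ne^{-\omega}\le(1+e)e^{\rho-s}\le4e^{\rho-s}$. Also $\|q_0(z+h)\|_2\ge e^\rho$ and $\|q_0(z)\|_2\le\alpha(z)$. Hence
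\[
N\ge\frac{e^s/4-1}{2s}\ge\frac{e^s}{16s}\ge\frac{\phi(s)\,\Gamma}{32},
\]
where the second step uses $e^s\ge8$ and the third uses $\Gamma\le2$.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:resc}]
Apply Lemma~\ref{lem:qup} to each block and add the squares. Part 1 of Lemma~\ref{lem:reduce} then gives $\overline M\le9\phi(\ell)\Gamma$, and also $\overline M\le\phi(\epsilon)\Gamma$ when $\epsilon<\infty$. These imply both upper bounds.

Parts 2 and 3 of Lemma~\ref{lem:reduce} give $\overline M\ge N$, so Lemma~\ref{lem:qlow} gives both lower bounds. For a step of type $(z,h,\beta)$, the canonical shift has norm $\sqrt n\|\delta_q\|_2$. So the claim about canonical targets follows from Part 1 of Lemma~\ref{lem:qlow}.
\end{proof}

\section{In-Context Learning for Normalized Version}\label{sec:norm}

The upper bound follows from Lemma~\ref{lem:Lambda}. For the lower bound, we choose a target that makes gradient descent move along a top eigenvector of $J$.

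\begin{proof}[Proof of Theorem~\ref{thm:norm}]
{\bf Upper bound.} The canonical target satisfies
\[
\|\wt b-b\|_2^2=\sum_{j=1}^n\|f(z^{(j)}+h^{(j)})-f(z^{(j)})\|_2^2\le\Lambda^2\sum_{j=1}^n\|h^{(j)}\|_2^2,
\]
where the second step uses Lemma~\ref{lem:Lambda}. Part 1 of Lemma~\ref{lem:reduce} gives $M_c^x\le R\sqrt n\Lambda$ and $M_c^A\le R\Lambda$.

{\bf Lower bound.} Fix $z$ in the interior of $\Ball$, and let $v$ be a unit top eigenvector of $J(z)$. Since $v\perp\one$, we can fix $\tau>0$ such that $\beta:=f(z)+\tau v$ is a probability vector. As $s\downarrow0$,
\[
\|f(z+sv)-\beta\|_2=\|(s\lambda(z)-\tau)v\|_2+O(s^2)=\tau-s\lambda(z)+O(s^2).
\]
For small $s$, Part 2 of Lemma~\ref{lem:reduce} gives an admissible weight step and an admissible data step of type $(z,sv,\beta)$. Their lengths are $s/R$ and $\sqrt n\,s/R$. By Part 3 of that lemma, every equivalent target satisfies
\[
\|\wt b-b\|_2\ge\sqrt n\,\big(s\lambda(z)-O(s^2)\big).
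\]
Letting $s\downarrow0$ gives $M_c^x\ge R\sqrt n\,\lambda(z)$ and $M_c^A\ge R\,\lambda(z)$. By continuity and Lemma~\ref{lem:Lambda}, the supremum of $\lambda(z)$ over the interior of $\Ball$ is $\Lambda$.

{\bf The additional restrictions.} In these examples $B=\one\beta^\top$ is row-stochastic. In the instance of Eq.~\eqref{eq:realize}, the gradient of $\frac12\|c\|_2^2$ at $X_t$ is
\[
n\,e_1\big(J(z)(f(z)-\beta)\big)^\top A_2=-n\tau\lambda(z)R\;e_1v^\top U .
\]
The step $X_{t+1}-X_t=(s/R)\,e_1v^\top U$ is a positive multiple of the negative gradient. So it is a gradient descent step.
\end{proof}

\section{In-Context Learning under Other Assumptions}\label{sec:other}

Here we measure the change of the logits in $\ell_\infty$.

\begin{lemma}\label{lem:infty}
For all $z,h\in\R^n$ and $\|\beta\|_2\le1$,
\[
\|J(z)h\|_2\le\min\{\sqrt{\lambda(z)},\,2\|f(z)\|_2\}\,\|h\|_\infty,\qquad
\|\delta_q\|_2\le2\phi(\|h\|_\infty)\,\|h\|_\infty .
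\]
\end{lemma}

\begin{proof}
Let $p=f(z)$. We have $\|J(z)h\|_2^2\le\lambda(z)\,h^\top J(z)h\le\lambda(z)\|h\|_\infty^2$, and also $J(z)h=p\circ(h-\langle p,h\rangle\one)$. These give the first bound. The second follows from Eq.~\eqref{eq:dq}, Fact~\ref{fac:phi} and $\|K_\beta(z)y\|_2\le\|p\circ y\|_2+|\langle p,y\rangle|\le2\|y\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
Let $\Delta:=X_{t+1}-X_t$. All lower bounds use $X=\xi e_1e_1^\top$ and arbitrarily small changes of $\xi\in[-R,R]$. They rest on two observations.
\begin{itemize}
\item[(a)] In the normalized version, let $B$ be the attention matrix at $X_t$. Then for every equivalent target, $\|\wt b-b\|_2$ equals the Frobenius norm of the change in the attention matrix.
\item[(b)] In the rescaled version, let $\beta=-\one/\sqrt n$, so that $\|q_\beta(\tau\one)\|_2=e^\tau(n+\sqrt n)$. By Part 3 of Lemma~\ref{lem:reduce}, a step of type $(0,\tau\one,\beta)$ with $\tau>0$ forces $\|\wt b-b\|_2\ge\sqrt n\,\tau$.
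\end{itemize}

{\bf Proof of Part 1.} Let $A$ have rows $a_j^\top$, and let $r:=\max_j\|a_j\|_2$. By Eq.~\eqref{eq:kron}, $r\|A\|\le R$ and
\[
\sum_j\|h^{(j)}\|_\infty^2\le r^2\sum_j\|\Delta^\top a_j\|_2^2=r^2\|A\Delta\|_F^2\le R^2\|\Delta\|_F^2 .
\]
On $\Ball$ we have $\lambda\le\Lambda$ and $\|f\|_2\le\gamma\le\Gamma$. Integrating the first bound of Lemma~\ref{lem:infty} along segments gives $M_c^x\le R\min\{\sqrt\Lambda,2\Gamma\}$. Propositions~\ref{prop:Lambda} and \ref{prop:Gamma} turn this into the stated upper bounds. The second bound of the lemma gives $M_q^x\le2\phi(\epsilon)R$.

For the lower bounds we use three matrices $A$, each with $r\|A\|=R$.
\begin{itemize}
\item Take $A=\sqrt R\,e_1e_1^\top$. The only nonzero logit is $R\xi$. At $\xi=\tau_0/R$, observation (a) and Eq.~\eqref{eq:spike} give $M_c^x\ge R\kappa/4$.
\item Take $A=r\chi e_1^\top$, where $\chi\in\{0,\pm1\}^n$ has sum zero and $k=2\lfloor n/2\rfloor$ nonzero entries, and $r^2\sqrt k=R$. At $\xi=0$, the attention matrix has derivative $r^2\chi\chi^\top/n$. So (a) gives $M_c^x\ge R\sqrt k/n\ge R/(2\sqrt n)$.
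\item Take $A=r\one e_1^\top$ with $r^2\sqrt n=R$. Then (b), with $\tau=r^2\xi$, gives $M_q^x\ge R$.
\end{itemize}

{\bf Proof of Part 2.} Now all logits lie in $[-\rho,\rho]$, and $\|h^{(j)}\|_\infty\le R\|\Delta\|_F$. On the cube $[-\rho,\rho]^n$, Fact~\ref{fac:J} gives $\lambda\le\min\{1/2,e^{2\rho}/n\}$. So Lemma~\ref{lem:infty} yields
\[
M_c^x\le R\min\{\sqrt{n/2},\,e^\rho\},\qquad M_q^x\le2\phi(\epsilon)R\sqrt n .
\]
For the lower bounds, take $A_1=\one e_1^\top$ and $A_2=R\chi e_1^\top$ with $\chi\in\{\pm1\}^n$. Every logit block is then $R\xi\chi$. With $\chi=\one$, observation (b) gives $M_q^x\ge R\sqrt n$.

For $M_c^x$, give $\chi$ exactly $k:=\lceil n/(1+e^{2\rho})\rceil$ positive entries. Since $\rho\ge1$, we have $k\le n/2$, and so $\tau:=\frac12\log\frac{n-k}{k}$ lies in $[0,\rho]$. The vector $p=f(\tau\chi)$ puts mass $1/2$ on the positive entries of $\chi$. Hence $J(\tau\chi)\chi=p\circ\chi$, which has norm at least $1/(2\sqrt k)$. Observation (a) at $\xi=\tau/R$ gives
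\[
M_c^x\ge\frac{R\sqrt n}{2\sqrt k}\ge\frac{R}{2\sqrt2}\min\{\sqrt n,e^\rho\},
\]
where the second step uses $k\le2\max\{1,ne^{-2\rho}\}$.
\end{proof}

\end{document}
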